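# Interpolation error of misspecified Gaussian process regression via Bayes' rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interpolation error of a regression model is its mean squared error averaged over a region. Zaytsev, Romanenkova and Ermilov (2018) gave a spectral formula for this error when a stationary Gaussian process is observed on an infinite grid and the model is built from a wrong covariance function. We give a simpler proof. We replace the process by a single wave with a random frequency. For this wave kriging is Bayes' rule, and the formula is Pythagoras' theorem. The error is found without Poisson summation, without optimization over kernels and without computing the kriging weights. No smoothness or decay is assumed. We also repair the proof of their corollary on the Matérn covariance function with $\nu=\frac12$.

## 1. Introduction

Gaussian process regression, or kriging, predicts an unknown function by the linear combination of observations that is best for a chosen covariance function (Rasmussen and Williams, 2006; Stein, 1999). The chosen covariance function is seldom the true one, so one wants to know how much a wrong choice costs.

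For a stationary process on an infinite grid, Theorem 5 of Zaytsev et al. (2018) gives the exact answer. Their proof starts from a convolution form of the predictor. It inverts the Fourier transform of the kernel, applies Poisson summation with delta functions and integrates over a grid cell. Then it rearranges the result and minimizes it at each frequency to identify the kernel. The interchanges of sums and integrals are formal.

Our goal is to reach the same formula without the kernel. Errors of linear predictors depend only on covariances, so we may work with a single wave whose frequency is drawn from the spectral density. The grid reveals this frequency up to aliasing. Moreover, every bounded function of these data is a limit of *linear* functions of them. So the best linear predictor is just the posterior mean. It is a combination of waves that are orthonormal on a cell, and its error is a sum of squares.

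The rest of the article is arranged as follows:

- Section 2 reviews earlier results and says what we take from them;
- Section 3 fixes the setting and the two standard tools;
- Section 4 states the theorem for the misspecified case and the corollary for the Matérn covariance function;
- Section 5 checks the formula on an example;
- Appendix A contains the proofs.

## 2. Related work

The case of a known covariance function is classical. The passage from random variables to functions of frequency goes back to Kolmogorov (1941). The spectral form of the best predictor from a grid, which is the function (6) below, is well known: see Lloyd (1959), Petersen and Middleton (1962) and Stein (1999, Chapter 3). The averaged error of this predictor is studied by Künsch et al. (2005) and Kipnis et al. (2016). Winkle (2026) treats the corresponding extension operator on locally compact abelian groups.

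A second line of work fixes an interpolation kernel in advance. The bracket in formula (4) below is then the error kernel of Park and Schowengerdt (1982) and of Blu and Unser (1999), who show that it is exact for stationary processes. Golubev and Krymova (2013) and Zaytsev and Burnaev (2017) study the minimax problem. Zaytsev et al. (2018) adapt the calculation of the latter paper.

For misspecified models, Stein (1999) analyses pointwise errors on a grid. Wang and Jing (2021) give convergence rates for more general designs.

Thus neither (4) nor (6) is new. The random wave is also a standard device, familiar from random Fourier features (Rahimi and Recht, 2007), and our last step is the orthogonality step of Zaytsev et al. (2018). Our contribution is to replace the rest of their calculation by one application of Bayes' rule. We have not seen the theorem proved in this way.

The closest alternative is to prove the classical formula (6) by writing it down and checking the residual against every observation, and then to finish as we do. Bayes' rule gives the same projection with nothing to guess or check. Against that route our saving is modest. Against the published proof it is most of the calculation.

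## 3. Interpolation error and linear rules

Put $e_\omega(x)=\exp(2\pi\mathrm i\,\omega^Tx)$. A spectral density is a nonnegative, even, integrable function on $\mathbb R^d$. Let $f$ be a centered stationary Gaussian process with spectral density $F$:
$$
\mathbb E f(x)f(y)=\int_{\mathbb R^d}e_\omega(x-y)F(\omega)\,d\omega .
$$
We observe $f$ at the points $x_k=Hk$, $k\in\mathbb Z^d$, where $H=\operatorname{diag}(h_1,\dots,h_d)$ and $h_i>0$. The cell $\Omega_H=\prod_i[0,h_i]$ has volume $|H|=\prod_i h_i$. The interpolation error of a model $\tilde f$ is
$$
\sigma_H^2(\tilde f,F)=\frac1{|H|}\int_{\Omega_H}\mathbb E\,|\tilde f(x)-f(x)|^2\,dx. \tag{1}
$$

Let $\Lambda=H^{-1}\mathbb Z^d$ be the dual grid. We identify its cell $Q=\prod_i[0,1/h_i)$ with the torus $\mathbb R^d/\Lambda$. "Periodic" always means $\Lambda$-periodic. The frequencies $\omega+\lambda$, $\lambda\in\Lambda$, are the *aliases* of $\omega$: their waves coincide at every $x_k$.

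A *rule* is a finite linear combination $Lf=\sum_k a_kf(x_k)$, with complex coefficients allowed. Its *response* is the periodic function $\omega\mapsto Le_\omega=\sum_k a_ke_\omega(x_k)$. We use two standard facts.

**Isometry.** For any finitely many points $y_j$, expanding the square gives
$$
\mathbb E\Big|\sum_j a_jf(y_j)\Big|^2=\int_{\mathbb R^d}F(\omega)\Big|\sum_j a_je_\omega(y_j)\Big|^2d\omega. \tag{2}
$$
So $f(y)\mapsto e_\omega(y)$ extends to a linear isometry from the closed span of the values of $f$ into $L^2(F)=L^2(\mathbb R^d,F\,d\omega)$.

**Density.** The responses of rules are exactly the trigonometric polynomials on the torus. They are dense in $L^2(\mu)$ for every finite Borel measure $\mu$ on it, by the Weierstrass theorem and the density of continuous functions.

## 4. Interpolation error under a misspecified spectral density

Let the true spectral density be $F$, and let the model be built from a spectral density $F_\theta$. Put
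$$
S_\theta(\omega)=\sum_{\lambda\in\Lambda}F_\theta(\omega+\lambda),\qquad \hat K_\theta(\omega)=\frac{F_\theta(\omega)}{S_\theta(\omega)}, \tag{3}
$$
and define $S$ from $F$ in the same way. Both sums are integrable on $Q$, so they are finite almost everywhere. We assume that the ratio makes sense, that is, $S_\theta>0$ almost everywhere. Remark 3 covers the remaining case.

Since the sample is infinite, the model is a limit of finite rules. Fix $x$. Call a sequence of rules $L_n$ *minimizing* if $\mathbb E|f(x)-L_nf|^2$, computed as if the density were $F_\theta$, tends to its infimum over all rules. Kriging with $F_\theta$ on finite sets that increase to the whole grid is an example. The *misspecified model* $\tilde f_\theta(x)$ is the mean square limit of $L_nf$ for the true process, along any minimizing sequence for which this limit exists.

**Theorem 1.** *For every $x$ the model $\tilde f_\theta(x)$ exists and does not depend on the choice of the sequence. Its interpolation error is*
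$$
\sigma_H^2(\tilde f_\theta,F)=\int_{\mathbb R^d}F(\omega)\Big[\big(1-\hat K_\theta(\omega)\big)^2+\sum_{k\ne0}\hat K_\theta^2(\omega+H^{-1}k)\Big]d\omega. \tag{4}
$$

This is Theorem 5 of Zaytsev et al. (2018), in the Fourier normalization of their proof. Their statement prints $\Omega_H$ for the frequency domain and $H^{-1}k$ for the observation points. Their proof uses $\mathbb R^d$ and $Hk$, as we do.

In our proof $\hat K_\theta(\omega+\lambda)$ is the posterior probability of the alias $\omega+\lambda$ under the prior $F_\theta$. So the bracket in (4) is the quadratic score of Brier (1950) for this posterior when the true frequency is $\omega$.

The proof of Theorem 1 does not use the kriging weights. They can be read off afterwards, which shows that our model is the series considered by Zaytsev et al. (2018).

**Proposition 2.** *The function $\hat K_\theta$ is integrable. Put $K_\theta(y)=\int_{\mathbb R^d}\hat K_\theta(\omega)e_\omega(y)\,d\omega$. Then the Fejér means of the series*
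$$
|H|\sum_{k\in\mathbb Z^d}K_\theta(x-x_k)f(x_k) \tag{5}
$$
*converge in mean square to $\tilde f_\theta(x)$. If its partial sums over finite sets increasing to $\mathbb Z^d$ converge in mean square, they have the same limit.*

The $n$th Fejér mean gives the $k$th term the weight $\prod_i(1-|k_i|/n)_+$. Some care about summation is needed, because even the Shannon series, a special case of (5), can diverge in mean square when summed nonsymmetrically (Boche and Mönich, 2010).

**Remark 3.** If $S_\theta$ vanishes on a set of positive measure, put $\hat K_\theta=0$ there and define the model as the Fejér sum of (5). Formula (4) still holds. Indeed, the identification of this sum in the proof of Proposition 2, and the last step in the proof of Theorem 1, need only $\hat K_\theta\ge0$ and $\sum_\lambda\hat K_\theta(\omega+\lambda)\le1$.

### 4.1. The misspecified Matérn spectral density with $\nu=\frac12$

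Let $d=1$, $H=h$ and $F_\theta(\omega)=\theta/(\theta^2+\omega^2)$ with $\theta>0$. The corresponding covariance function is $\pi\exp(-2\pi\theta|x|)$.

**Corollary 4.** *Let the true density be $F_\theta$ and let the model use $F_{\theta'}$. As $\theta h\to0$ and $\theta'h\to0$,*
$$
\sigma_h^2(\tilde f_{\theta'},F_\theta)=\tfrac23\pi^2\theta h+O\big((\theta h)^2+(\theta'h)^4\big),
$$
*with an absolute implied constant.*

For fixed $\theta$ and $\theta'$ this is Corollary 6 of Zaytsev et al. (2018). Their proof uses a shortened form of (4) that fails under misspecification, as the next section shows. We therefore give a direct proof.

## 5. An exactly computable example

Take $d=h=1$ and
$$
F=\mathbf 1_{\{|\omega|<1/2\}},\qquad F_\theta=\mathbf 1_{\{|\omega|<1/2\}}+\mathbf 1_{\{|\omega|<1\}} .
$$
For $0<|\omega|<\frac12$ the posterior gives probability $\frac23$ to $\omega$ and $\frac13$ to one other alias. So (4) equals $\frac19+\frac19=\frac29$.

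This can be checked independently. Here the $f(k)$ are independent standard normal variables, and $f(x)=\sum_k\operatorname{sinc}(x-k)f(k)$ with $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. By Plancherel's theorem the error of (5) is
$$
\int_{\mathbb R}(K_\theta-\operatorname{sinc})^2dx=\int_{\mathbb R}(\hat K_\theta-F)^2d\omega=\tfrac29 .
$$

Integration over $\Omega_H=[0,1]$ in (4) would give $\frac19$, so the frequency domain must be corrected as above. Equation (2) in the appendix of Zaytsev et al. (2018) shortens (4) to $\int F(1-\hat K_\theta)\,d\omega$, which here is $\frac13$. The variant printed after their Theorem 5 gives $0$. These shortened forms are valid for $F_\theta=F$, but not in general.

## 6. Conclusions

Kriging on an infinite grid replaces each wave by the posterior mean of its aliases, with the chosen spectral density as the prior. The interpolation error is the Brier score of that posterior, integrated against the true spectral density. This gives the formula of Zaytsev et al. (2018) in every dimension and for arbitrary spectral densities, together with the existence of the model.

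## Appendix A. Proofs

**Proof of Theorem 1.** Fix $x$. Rescaling $F_\theta$ changes neither $\hat K_\theta$ nor the minimizing sequences, so assume $\int F_\theta=1$.

*Bayes' rule.* Draw a frequency $\xi$ with density $F_\theta$, and let $\eta\in Q$ be its remainder modulo $\Lambda$. Then $\eta$ has density $S_\theta$, and $\mathbb P(\xi=\eta+\lambda\mid\eta)=\hat K_\theta(\eta+\lambda)$. Hence $\mathbb E[e_\xi(x)\mid\eta]=m_x(\eta)$, where
$$
m_x(\omega)=\sum_{\lambda\in\Lambda}\hat K_\theta(\omega+\lambda)\,e_{\omega+\lambda}(x) \tag{6}
$$
is periodic and bounded by $1$. By (2) and $Le_\xi=Le_\eta$, the error of a rule $L$ under $F_\theta$ is
$$
\mathbb E|e_\xi(x)-Le_\eta|^2=\mathbb E|e_\xi(x)-m_x(\eta)|^2+\mathbb E|m_x(\eta)-Le_\eta|^2 .
$$
By density, a sequence of rules is therefore minimizing exactly when its responses tend to $m_x$ in $L^2(Q,S_\theta\,d\omega)$.

*The true process.* Density for the measure $(S+S_\theta)\,d\omega$ on $Q$ gives a minimizing sequence whose responses also tend to $m_x$ in $L^2(F)$. No other limit is possible: since $S_\theta>0$, the responses of any minimizing sequence tend to $m_x$ almost everywhere along a subsequence. So by the isometry $\tilde f_\theta(x)$ exists, is unique, and satisfies
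$$
\mathbb E|f(x)-\tilde f_\theta(x)|^2=\int_{\mathbb R^d}F(\omega)\,|e_\omega(x)-m_x(\omega)|^2d\omega. \tag{7}
$$

*Pythagoras' theorem.* For almost every $\omega$,
$$
e_\omega(x)-m_x(\omega)=\big(1-\hat K_\theta(\omega)\big)e_\omega(x)-\sum_{\lambda\ne0}\hat K_\theta(\omega+\lambda)e_{\omega+\lambda}(x),
$$
and the series converges uniformly in $x$. The waves $e_{\omega+\lambda}$ are orthonormal in $L^2(\Omega_H,dx/|H|)$, so the squared norm of this function of $x$ is the bracket in (4). Averaging (7) over $\Omega_H$ and applying Tonelli's theorem gives (4). ∎

**Proof of Proposition 2.** The translates $Q+\lambda$ tile $\mathbb R^d$, and $Q$ has volume $1/|H|$. So $\int\hat K_\theta\le1/|H|$, and the Fourier coefficients of $m_x$ are
$$
|H|\int_Q m_x(\omega)\overline{e_\omega(x_k)}\,d\omega
=|H|\sum_{\lambda\in\Lambda}\int_Q\hat K_\theta(\omega+\lambda)e_{\omega+\lambda}(x-x_k)\,d\omega
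=|H|K_\theta(x-x_k).
$$
Thus the partial sums and the Fejér means of (5) have as responses the Fourier partial sums and the Fejér means of $m_x$. Both tend to $m_x$ in $L^2(Q,d\omega)$, hence in measure for the finite measure $S\,d\omega$ on $Q$. So $m_x$ is their only possible limit in $L^2(F)$.

The Fejér means are averages of translates of $m_x$, so they are bounded by $1$ and do converge in $L^2(F)$. Under the isometry, $m_x$ corresponds to $\tilde f_\theta(x)$. ∎

**Proof of Corollary 4.** Put $a=2\pi\theta h$, $b=2\pi\theta'h$ and $x=th$ with $0\le t\le1$. Let
$$
u=\frac{\sinh (b(1-t))}{\sinh b},\qquad v=\frac{\sinh (bt)}{\sinh b}.
$$
For each integer $k$ the function $y(t)=e^{-b|t-k|}$ solves $y''=b^2y$ on $(0,1)$, so $y(t)=uy(0)+vy(1)$. This says that under $F_{\theta'}$ the residual $f(x)-uf(0)-vf(h)$ is uncorrelated with every observation. The two-point rule is therefore optimal, and uniqueness in Theorem 1 gives $\tilde f_{\theta'}(x)=uf(0)+vf(h)$.

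Under the true covariance function its mean squared error is
$$
\pi\Big[(1-u-v)^2+2u(1-e^{-at})+2v(1-e^{-a(1-t)})-2uv(1-e^{-a})\Big].
$$
Uniformly in $t$ we have $u=1-t+O(b^2)$ and $v=t+O(b^2)$. So this error equals $2\pi a\,t(1-t)+O(a^2+ab^2+b^4)$. Since $2ab^2\le a^2+b^4$, integration over $t$ gives $\pi a/3+O(a^2+b^4)$, and $\pi a/3=\frac23\pi^2\theta h$. ∎
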